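# A proximal stochastic gradient method with a fixed variance tolerance anneals by itself

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Prox-LISA method of Franchini, Porta, Ruggiero and Trombini enlarges its mini batch whenever a sample variance exceeds a tolerance, and its theory requires this tolerance to vanish. We ask what happens if the tolerance $\varepsilon$ is never changed. For expected risk minimization over a compact set, we prove that the mean square gradient error still tends to zero whenever the gradient noise is integrable and unbounded. The test then generates its own schedule. If the tail of the noise is of order $\exp(-(\lambda t)^q)$, with $0<q\le2$, the batch size at iteration $k$ is almost surely asymptotic to $(\log k)^{1/q}/(\lambda\sqrt\varepsilon)$. A transition occurs at $q=1$. For heavier tails, the upper limit of the gradient errors is exactly $\sqrt\varepsilon$, and local minimizers can trap the method. For exponential or lighter tails, the method performs simulated annealing: with nearly isotropic noise and a small constant steplength, a single run obeys a Boltzmann law and spends asymptotically all its time near the global minimizers of a nonconvex, nonsmooth objective.

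**Keywords:** Stochastic proximal methods, Adaptive sampling, Heavy tails, Simulated annealing

## 1 Introduction

We study the composite problem

$$\min_{x\in\mathbb R^d}P(x):=F(x)+R(x),\qquad F(x)=\mathbb E[f(x,\xi)],\tag{1}$$

where $f(\cdot,\xi)$ is smooth and possibly nonconvex, $R$ is convex, and independent copies of $\xi$ are available, as in online learning.

A proximal stochastic gradient method can keep its steplength away from zero if its gradient estimates become increasingly accurate. Dynamic sampling achieves this by enlarging the mini batch. The tests of [2, 3] compare the variance with the size of the gradient. Prox-LISA [6] compares it with an absolute tolerance $\varepsilon_k$. The abstract theorems of [6] assume $\varepsilon_k\to0$, the verification of their descent condition uses $\sum_k\varepsilon_k<\infty$, and the correction [7] strengthens the hypothesis on $\{\varepsilon_k\}$ in the convex case.

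These analyses concern the true variance of an unbiased estimator. The implemented test uses the sample variance, and accepting a batch according to its content introduces a bias. The gap between exact and implemented tests is noted in [13]. It is shown in [16] that tests of this kind cannot in general guarantee a relative variance bound, and [11] estimates variances on separate batches.

The rule of [6] has two features that interact: its tolerance is absolute, and its batch size never decreases. This suggests a question. *Does the tolerance have to decrease at all?* One might expect a fixed tolerance to give a fixed batch size. However, a single gradient of norm larger than about $n\sqrt\varepsilon$ makes a batch of size $n$ fail. Since the test is repeated forever, the batch size is driven by the extreme values of the noise.

The answer leads to simulated annealing. The classical global convergence results prescribe a cooling schedule whose constant must exceed a threshold determined by the objective [9, 10, 12]. Their gradient versions [9, 12] also add artificial noise and let the steplength vanish. An analogy between batch growth and annealing is drawn in [15]. For constant steplength, [1] describes the long-run distribution of the stochastic gradient method, which concentrates as the steplength tends to zero.

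**Contributions.** We analyse the implemented test, including its selection bias, with a fixed tolerance.

- Unbounded integrable noise suffices for the mean square error to vanish. No finite variance is needed, and the line search may start from an arbitrarily large steplength (Theorem 1).
- We determine the almost sure growth of the batch size and the size of the largest errors, which are smaller for heavier tails (Theorems 2 and 3).
- We prove a Boltzmann law along a single run, and hence global minimization, with no prescribed schedule, no added noise and a constant steplength (Theorem 4). For strong isotropic noise, the exponential tail is the exact boundary of this behaviour (Theorem 5 and Corollary 1).

To our knowledge, the fixed tolerance regime has not been studied before. The proofs use three classical ideas: the single big jump principle [14], the action functional and time reversal of Freidlin and Wentzell [8], and the balance of crossings through a cut, used for annealing on finite sets in [4].

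Section 2 treats the variance test and Section 3 treats global minimization. The proofs are in Appendices 4 and 5.

## 2 Prox-LISA with a fixed tolerance

**Assumption 1.**

*(i) $R$ is proper, convex and lower semicontinuous, and $D=\operatorname{dom}R$ is compact.*

*(ii) For every $\xi$, $\nabla f(\cdot,\xi)$ is $L$-Lipschitz continuous. For every $x$, $f(x,\xi)$ and $\nabla f(x,\xi)$ are integrable.*

We define the noise, its envelope and its tail by

$$G(x,\xi)=\nabla f(x,\xi)-\nabla F(x),\qquad Y=\max_{x\in D}\|G(x,\xi)\|,\qquad H(t)=\mathbb P(Y>t).$$

With $B=2L\operatorname{diam}D$, we have

$$\|G(x,\xi)-G(y,\xi)\|\le B,\qquad Y-B\le\|G(x,\xi)\|\le Y\qquad(x,y\in D).\tag{2}$$

In particular, $\mathbb EY<\infty$. The noise is called *unbounded* if $H(t)>0$ for all $t$. We write $P^*=\min P$ and measure stationarity by the lower semicontinuous function

$$s(x)=\operatorname{dist}\big(0,\nabla F(x)+\partial R(x)\big).$$

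### 2.1 The algorithm

The following scheme is Algorithm 1 of [6] for problem (1), with $\varepsilon_k\equiv\varepsilon$. There is no finite training set, so the batch size has no cap.

**Algorithm 1.** Choose $x^{(0)}\in D$, an integer $N_{-1}\ge2$, $\varepsilon=\tau^2$ with $\tau>0$, $\beta\in(0,1)$ and $0<\alpha_{min}\le\alpha_{max}$. For $k=0,1,\dots$, set $n=N_{k-1}$ and proceed as follows.

STEP 1. Draw new independent samples $\xi_1,\dots,\xi_n$. Put $f_{\mathcal N}=\frac1n\sum_if(\cdot,\xi_i)$, $g=\nabla f_{\mathcal N}(x^{(k)})$ and

$$V=\frac1{n(n-1)}\sum_{i=1}^n\|\nabla f(x^{(k)},\xi_i)-g\|^2.$$

If $V>\varepsilon$, replace $n$ by $\lceil nV/\varepsilon\rceil$ and repeat STEP 1. Otherwise set $N_k=n$ and $g^{(k)}=g$.

STEP 2. Pick $\alpha_k\in[\alpha_{min},\alpha_{max}]$. Multiply it by $\beta$ until the point $x^{(k+1)}=\operatorname{prox}_{\alpha_kR}(x^{(k)}-\alpha_kg^{(k)})$ and the step $\Delta^{(k)}=x^{(k+1)}-x^{(k)}$ satisfy

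$$f_{\mathcal N}(x^{(k+1)})\le f_{\mathcal N}(x^{(k)})+{g^{(k)}}^T\Delta^{(k)}+\frac1{2\alpha_k}\|\Delta^{(k)}\|^2.\tag{3}$$

Let $e^{(k)}=g^{(k)}-\nabla F(x^{(k)})$, and let $\mathcal F_k$ be the history before iteration $k$. We abbreviate "almost surely" to "a.s."

**Theorem 1.** *Let Assumption 1 hold and let the noise be unbounded. Then a.s. every iteration terminates and $N_k\to\infty$. Moreover:*

*i) $\mathbb E(\|e^{(k)}\|^2\mid\mathcal F_k)\to0$ a.s. and in $L^1$;*

*ii) $\frac1K\sum_{k=1}^Ks(x^{(k)})\to0$ a.s.;*

*iii) if $F$ is convex, then $\mathbb EP(x^{(k)})\to P^*$.*

**Remark 1.** Unboundedness cannot be dropped. If $Y\le M$, then $nV\le2M^2$, so $\{N_k\}$ is bounded. For example, let $R$ be the indicator of $[-1,1]$ and $f(x,\xi)=x^2/2+\xi x$, with $\xi$ a uniform random sign. Take $N_{-1}=3$ and $\varepsilon=\alpha_{min}=\alpha_{max}=1$. No batch is rejected, and $|x^{(k)}|\ge1/3$ for every $k\ge1$.

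### 2.2 The schedule generated by the test

**Assumption 2.** *The tail has one of the following forms as $t\to\infty$:*

- *Weibull type: $-\log H(t)\sim(\lambda t)^q$, with $\lambda>0$ and $0<q\le2$;*
- *power type: $H(t)\sim c_0t^{-p}$, with $c_0>0$ and $p>1$.*

*It is called heavy if it is of power type, or of Weibull type with $q<1$.*

By (2), this assumption can be checked on $\|\nabla f(x,\xi)\|$ at any single point of $D$.

**Theorem 2.** *Under Assumptions 1 and 2, a.s.*

$$N_k\sim\frac{(\log k)^{1/q}}{\lambda\sqrt\varepsilon}\quad\text{(Weibull type)},\qquad N_k=k^{1/(p-1)+o(1)}\quad\text{(power type)}.$$

For Gaussian noise with covariance $\sigma^2I$, this gives $N_k\sim\sigma\sqrt{2\log k/\varepsilon}$.

Although the errors vanish in mean square, they do not vanish almost surely.

**Theorem 3.** *Under Assumptions 1 and 2, the quantity $E=\limsup_k\|e^{(k)}\|$ satisfies a.s.:*

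*i) $E=\sqrt\varepsilon$ if the tail is heavy;*

*ii) $\sqrt\varepsilon\le E<\infty$ if $q=1$;*

*iii) $E=\infty$ if $q>1$.*

For heavy tails, a test designed to control a variance therefore gives an asymptotic bound on every error, independently of the scale of the noise.

## 3 Global minimization

In this section $\alpha_{min}=\alpha_{max}=\alpha\le\min\{1,1/(8L)\}$. Then (3) holds at the first attempt and the steplength is constant.

**Assumption 3.** *$R$ is Lipschitz continuous on $D$. The stationary set of $P$ is the union of disjoint compact sets $Z_1,\dots,Z_m$. For some $\Lambda<\infty$, any two points of $Z_i$ are joined within $Z_i$ by a curve of length at most $\Lambda$.*

The condition on the stationary set holds if that set is finite or if $P$ is semialgebraic. Two stationary points satisfy $|P(x)-P(y)|\le\frac L2\|x-y\|^2$, so $P$ has a constant value $P_i$ on $Z_i$.

With general noise, the preferred minimizers depend on the noise as well as on the objective [1]. We therefore need a form of isotropy.

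**Definition 1.** *Let $\sigma,\gamma>0$. The noise is $(\sigma,\gamma)$-isotropic if*

$$\Big|\sigma^2\log\mathbb E\exp\big(u^TG(x,\xi)/\sigma^2\big)-\tfrac12\|u\|^2\Big|\le\gamma\qquad\text{for all }x\in D,\ \|u\|\le1/\gamma.$$

Gaussian noise with covariance $\sigma^2I$ has this property for every $\gamma$. Corollary 1 gives non-Gaussian examples. For $\eta>0$, put

$$U_i=\{x\in D:\operatorname{dist}(x,Z_i)<\eta\},\qquad\nu_i(K)=\frac1K\#\{k\in[K,2K):x^{(k)}\in U_i\}.$$

**Theorem 4.** *Let Assumptions 1 and 3 hold and let $\omega>0$. There exist $\eta,\bar\alpha>0$ and, for each $\alpha\le\bar\alpha$, a number $\gamma>0$, all independent of the noise and of $\varepsilon$, with the following property.*

*Suppose that the noise is $(\sigma,\gamma)$-isotropic and of Weibull type, and that either $q>1$, or $q=1$ and $\sigma^2\lambda\sqrt\varepsilon\ge1/\gamma$. Then a.s., for every $i$,*

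$$\limsup_{K\to\infty}\left|\frac{\log\nu_i(K)}{\Theta_K}+P_i-P^*\right|\le\omega,\qquad\Theta_K=\frac{2(\log K)^{1/q}}{\alpha\sigma^2\lambda\sqrt\varepsilon}.\tag{4}$$

*If $\omega$ is smaller than all the positive differences $P_i-P^*$, then*

$$\frac1K\sum_{k=1}^KP(x^{(k)})\longrightarrow P^*\qquad\text{a.s.}\tag{5}$$

In particular, for isotropic Gaussian noise and small $\alpha$, (5) holds for every noise level, every tolerance and every starting point. Heavy tails prevent this.

**Theorem 5.** *Let Assumptions 1 and 3 hold. Let $z$ be a local minimizer that is an isolated stationary point. There exist $\tau_0>0$ and a neighbourhood $\mathcal W$ of $z$ in $D$, independent of the noise, with the following property. If the tail is heavy, $\sqrt\varepsilon\le\tau_0$ and $x^{(0)}\in\mathcal W$, then with positive probability $P(x^{(k)})\ge P(z)$ for all $k$.*

**Corollary 1.** *Let $f(x,\xi)=f_0(x,\xi)+\sigma\zeta(\xi)^Tx$, where $f_0$ and $R$ satisfy Assumptions 1 and 3 and $f_0$ has bounded noise. Let $\zeta$ have mean zero and identity covariance, and let $\|\zeta\|$ have a Weibull type tail with exponent $q$. Suppose that some isolated stationary point is a local but not a global minimizer.*

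*Fix a sufficiently small $\alpha$, and then a sufficiently small $\varepsilon$. For all sufficiently large $\sigma$, (5) holds from every starting point if and only if $q\ge1$.*

## Conclusions and future works

With a fixed tolerance and unbounded noise, the variance test of Prox-LISA still drives the mean square error to zero. The tail of the noise determines the resulting schedule, which is slow enough for annealing when the tail is exponential or lighter.

The results are asymptotic, and in the annealing regime the batch size grows at most logarithmically, so we make no claim of practical efficiency. They concern the expected risk, since a finite training set has bounded noise on $D$. It remains open to identify the energy that replaces $P$ in (4) when the line search is active, and to remove the compactness of $D$.

## Appendices

## 4 Proofs of theorems for Section 2

A *trial* is one draw in STEP 1. Given the past, it has a fixed point $x$ and a fixed size $n$. We write $G_i=G(x,\xi_i)$, $Y_i=Y(\xi_i)$ and

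$$\bar G=\frac1n\sum_iG_i,\qquad\hat G=\max_{y\in D}\Big\|\frac1n\sum_iG(y,\xi_i)\Big\|,\qquad r_n=\sup_{x\in D}\mathbb P(V>\varepsilon).$$

All estimates for a trial are uniform in $x$. We have

$$n(n-1)V=\sum_i\|G_i\|^2-n\|\bar G\|^2\le\sum_iY_i^2.\tag{6}$$

The strong law of large numbers, equicontinuity on $D$ and $\max_{i\le n}Y_i/n\to0$ give

$$\hat G\to0,\qquad n^{-2}\sum_iY_i^2\to0\qquad\text{a.s. as }n\to\infty.\tag{7}$$

We use Lévy's form of the Borel–Cantelli lemma: a.s., adapted events occur infinitely often if and only if the sum of their conditional probabilities diverges.

**Lemma 1.** *Under Assumption 1, with $C_0=B+2\mathbb EY$:*

*a. $\mathbb P(\sqrt V>u)\ge\frac12H(un+C_0)$ for all $u>0$ and $n\ge2$;*

*b. $r_n\to0$;*

*c. the numbers $\delta_n=\sup_x\mathbb E(\hat G^2;V\le\varepsilon)$ are finite and tend to zero.*

*Proof.* Let $\bar G'$ be the mean of $G_2,\dots,G_n$. The identity

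$$\sum_i\|G_i-\bar G\|^2=\sum_{i\ge2}\|G_i-\bar G'\|^2+\frac{n-1}n\|G_1-\bar G'\|^2$$

gives $\sqrt V\ge\|G_1-\bar G'\|/n$. The event $\|\bar G'\|\le2\mathbb EY$ has probability at least $1/2$ and is independent of $\xi_1$. This proves a. Part b follows from (6) and (7).

If $V\le\varepsilon$, then $\|G_i-\bar G\|\le\tau n$ for every $i$. Hence either all the $\|G_i\|$ are at most $3\tau n$, or all exceed $\tau n$. In the latter case $\|\bar G\|\le2\|G_i\|$ for every $i$. Therefore

$$\|\bar G\|^2\mathbf 1_{V\le\varepsilon}\le\Big\|\frac1n\sum_iG_i\mathbf 1_{\|G_i\|\le3\tau n}\Big\|^2+4Y_1Y_2\mathbf 1_{Y_1,Y_2>\tau n}.$$

Since $\mathbb EG_i=0$, the expectation of the right side is at most

$$\frac1n\mathbb E\min\{Y,3\tau n\}^2+5\big(\mathbb E(Y;Y>\tau n)\big)^2,$$

which tends to zero by dominated convergence. Finally, $\hat G\le\|\bar G\|+\min\{B,\hat G\}$ by (2), so c follows from (7). □

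**Proof of Theorem 1.** Every rejection increases the size. By Lemma 1b, the conditional expected number of trials in an iteration is therefore at most a constant $C$. By Lemma 1a,

$$\mathbb E\,\#\{\text{trials of size }n\}\le\frac2{H(\tau n+C_0)}<\infty.\tag{8}$$

Thus $N_k\to\infty$ a.s. Let $\hat e_k\ge\|e^{(k)}\|$ be the value of $\hat G$ for the accepted batch. Summing over the trials of iteration $k$ gives

$$\mathbb E(\hat e_k^2\mid\mathcal F_k)\le C\sup_{n\ge N_{k-1}}\delta_n.$$

The right side is bounded and tends to zero, which proves i. The strong law for martingale differences with bounded variances also gives $\frac1K\sum_{k<K}\hat e_k\to0$ a.s.

The vector $-\Delta^{(k)}/\alpha_k-g^{(k)}$ belongs to $\partial R(x^{(k+1)})$. Together with (3), this shows that $f_{\mathcal N}+R$ decreases by at least $\|\Delta^{(k)}\|^2/(2\alpha_k)$. The function $F-f_{\mathcal N}$ is $\hat e_k$-Lipschitz on $D$, and $\alpha_k\ge\underline\alpha:=\min\{\alpha_{min},\beta/L\}$. Consequently,

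$$P(x^{(k+1)})\le P(x^{(k)})-\frac{\|\Delta^{(k)}\|^2}{2\alpha_{max}}+\hat e_k\operatorname{diam}D,\qquad s(x^{(k+1)})\le\Big(\frac1{\underline\alpha}+L\Big)\|\Delta^{(k)}\|+\hat e_k.$$

Summing the first inequality gives $\frac1K\sum_{k<K}\|\Delta^{(k)}\|^2\to0$. The second then gives ii.

If $F$ is convex, then $P(x)-P^*\le s(x)\operatorname{diam}D$. The two inequalities show that $v_k=\mathbb EP(x^{(k)})-P^*$ satisfies $v_{k+1}\le v_k-cv_{k+1}^2+o(1)$ for some $c>0$. For any $\delta>0$ and large $k$, it follows that $v_{k+1}\le\max\{\delta,v_k-c\delta^2/2\}$. Hence $v_k\to0$. □

The next two lemmas are versions of the single big jump principle.

**Lemma 2.** *For a Weibull type tail, as $n\to\infty$,*

$$\mathbb P(\sqrt V>u)\le\exp\big(-(1-o(1))(\lambda un)^q\big)\qquad\text{uniformly in }u\ge\tau.$$

*If $q<1$, the same bound holds for $\mathbb P(\|\bar G\|>u)$, for each fixed $u>0$.*

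*Proof.* Fix $\kappa\in(0,1/2)$ and $0<\mu<\lambda^q$. Put $\Sigma=\sum_iY_i^q\mathbf 1_{Y_i>n^\kappa}$. For large $n$,

$$\mathbb Ee^{\mu\Sigma}\le\big(1+\mathbb E(e^{\mu Y^q};Y>n^\kappa)\big)^n\le2.$$

Since $q\le2$, (6) gives $\sqrt{n(n-1)V}\le n^{\kappa+1/2}+\Sigma^{1/q}$. Markov's inequality proves the first claim, because $\mu$ can be arbitrarily close to $\lambda^q$.

If $q<1$, choose $\kappa<(1-q)/2$. Then

$$\|\bar G\|\le\Big\|\frac1n\sum_iG_i\mathbf 1_{Y_i\le n^\kappa}\Big\|+\frac{\Sigma^{1/q}}n.$$

The truncated vectors have mean $o(1)$. By Hoeffding's inequality in each coordinate, the first term exceeds any fixed positive number with probability $O(\exp(-cn^{1-2\kappa}))$. This is negligible because $1-2\kappa>q$. □

**Lemma 3.** *Consider a power type tail, fix $\delta\in(0,1)$ and put $M=\max_iY_i/n$. Call a trial regular if*

$$\big|\|\bar G\|-M\big|\le\delta,\qquad|\sqrt V-M|\le\delta(1+M).$$

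*For some $c>0$, a trial is irregular with probability $O(n^{1-p-c})$.*

*Proof.* Choose $\kappa\in(\frac{p+1}{2p},1)$. The probability that two of the $Y_i$ exceed $n^\kappa$ is $O(n^{2-2\kappa p})$, and $2-2\kappa p<1-p$.

The variables truncated at $Y_i\le n^\kappa$ have second moments at most $n^\kappa\mathbb EY$. By Bernstein's inequality, outside an event of probability $O(\exp(-c'n^{1-\kappa}))$,

$$\Big\|\sum_iG_i\mathbf 1_{Y_i\le n^\kappa}\Big\|\le\frac{\delta n}2,\qquad\sum_iY_i\mathbf 1_{Y_i\le n^\kappa}\le2n\mathbb EY.$$

The second bound implies $\sum_iY_i^2\mathbf 1_{Y_i\le n^\kappa}=o(n^2)$. If these bounds hold and at most one $Y_i$ exceeds $n^\kappa$, then (2) and (6) give

$$\big|\|\bar G\|-M\big|\le\delta/2+o(1),\qquad|V-M^2|\le o(1)(1+M)^2.$$

Such a trial is regular for large $n$. □

**Proof of Theorem 2.** Number the trials by $j$, and let $n_j,V_j,M_j$ be the corresponding quantities. Since $r_{n_j}\to0$, the martingale strong law shows that rejections have density zero. The trial accepted at iteration $k$ thus has index $j\sim k$, and it suffices to study $n_j$. Let $J_n$ be the number of trials of size at most $n$, so that $j\le J_{n_j}$.

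*Weibull type.* Put $\bar n_j=(\log j)^{1/q}/(\lambda\tau)$. By (8), Markov's inequality and Borel–Cantelli, $\log J_n\le(1+o(1))(\lambda\tau n)^q$ a.s. Hence $n_j\ge(1-o(1))\bar n_j$.

Fix $\delta>0$ and put $u_j=\tau\max\{1,(1+\delta)\bar n_j/n_j\}$. Then $(\lambda u_jn_j)^q\ge(1+\delta)^q\log j$. By Lemma 2 and Borel–Cantelli, $\sqrt{V_j}\le u_j$ eventually. A late rejection therefore requires $u_j>\tau$, and it gives

$$n_{j+1}\le1+(1+\delta)^2\bar n_j^2/n_j\le(1+\delta)^3\bar n_j.$$

The size changes only at rejections, and $\bar n_j$ increases to infinity. Thus $\limsup_jn_j/\bar n_j\le(1+\delta)^3$, with $\delta$ arbitrary.

*Power type.* For fixed $u>0$,

$$\mathbb P(M>u)\sim c_0u^{-p}n^{1-p}.\tag{9}$$

By Lemma 3, both $\mathbb P(V>\varepsilon)$ and $\mathbb P(V>2\varepsilon)$ are of exact order $n^{1-p}$. The second event at least doubles the size. Hence

$$\mathbb E\,\#\{\text{trials with size in }[n,2n)\}=O(n^{p-1}).\tag{10}$$

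Applying this to dyadic $n$, we obtain $J_n\le n^{p-1+o(1)}$ a.s., and so $n_j\ge j^{1/(p-1)-o(1)}$. By (10) and Lemma 3, the expected total number of irregular trials is finite.

For every $\delta'>0$, trial $j$ contains some $Y_i>(n_jj^{1+\delta'})^{1/p}$ with conditional probability $O(j^{-1-\delta'})$. Thus, a.s.,

$$M_j^p\le n_j^{1-p}j^{1+o(1)}\le j^{o(1)}.$$

If $\delta$ in Lemma 3 is small, a regular rejected trial has $M_j\ge\tau/2$. This forces $n_j\le j^{1/(p-1)+o(1)}$. The next size is at most $1+Cn_j(1+M_j)^2\le j^{1/(p-1)+o(1)}$, which proves the upper bound. □

**Proof of Theorem 3.** *Lower bound.* Fix $0<t<t'<t''<\tau$. We claim that, for large $n$, a trial is accepted with $\|\bar G\|>t$ with probability at least $cr_n$. For power type tails this follows from (9) and Lemma 3.

For Weibull type tails, take a small $\delta>0$ and consider the event

$$t'n<Y_1\le t''n,\qquad\Big\|\sum_{i\ge2}G_i\Big\|\le\delta n,\qquad\sum_{i\ge2}Y_i^2\le\delta n^2.$$

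For large $n$, it implies $\|\bar G\|>t$ and $V\le\varepsilon$. By (7) and independence, its probability is $\exp(-(1+o(1))(\lambda t'n)^q)$. This exceeds $r_n$ by Lemma 2.

There are infinitely many rejections, so $\sum_jr_{n_j}=\infty$ a.s. The claim and Borel–Cantelli give $E\ge t$. Hence $E\ge\tau$.

*Heavy tails.* Fix $t>\tau$. Uniformly in the starting point and the initial size,

$$\mathbb E\,\#\{k:N_k\ge n,\ \|e^{(k)}\|>t\}\longrightarrow0\qquad(n\to\infty).\tag{11}$$

Indeed, for $q<1$, (8) and Lemma 2 bound the contribution of each size $l$ by $\exp(-(t^q-\tau^q-o(1))(\lambda l)^q)$, which is summable. For power type tails, a regular accepted trial has $\|\bar G\|\le\delta+(\tau+\delta)/(1-\delta)<t$ if $\delta$ is small. The irregular trials contribute $O(n^{-c})$ by (10) and Lemma 3. This proves (11), and hence i.

*The case $q=1$.* We have $\mathbb P(\|\bar G\|>t)\le(e^{-\lambda t/2}\mathbb Ee^{\lambda Y/2})^n$. For large $t$, the product of this bound and (8) is summable in $n$. This proves ii.

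*The case $q>1$.* Fix $t>0$. Some unit ball, with centre $v$ satisfying $\|v\|>t+B+1$, contains $G(x^{(0)},\xi)$ with probability $c>0$. By (2), all the $G_i$ lie within $B+1$ of $v$ with probability at least $c^n$. In that case $\|\bar G\|>t$ and $V\le(B+1)^2/(n-1)$, so the trial is accepted if $n$ is large. Since $n_j=o(\log j)$, the series $\sum_jc^{n_j}$ diverges. Thus $E\ge t$ for every $t$. □

## 5 Proofs of theorems for Section 3

Put $T(x,e)=\operatorname{prox}_{\alpha R}(x-\alpha\nabla F(x)-\alpha e)$. A *path* with $\ell$ steps is a sequence $x_{t+1}=T(x_t,e_t)$ in $D$, $0\le t<\ell$. Its *action* is

$$\mathcal S=\frac\alpha4\sum_{t<\ell}\|e_t\|^2.$$

Writing $\Delta_t=x_{t+1}-x_t$, the recursion is equivalent to

$$\Delta_t=-\alpha\big(\nabla F(x_t)+w_{t+1}+e_t\big),\qquad w_{t+1}\in\partial R(x_{t+1}).\tag{12}$$

Smoothness of $F$ and convexity of $R$ give

$$P(x_{t+1})-P(x_t)\le\big(\nabla F(x_t)+w_{t+1}\big)^T\Delta_t+\frac L2\|\Delta_t\|^2\le-\frac{\|\Delta_t\|^2}{2\alpha}+\alpha\|e_t\|^2.\tag{13}$$

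Also $s(x_{t+1})\le2\|\Delta_t\|/\alpha+\|e_t\|$. With $\Omega=\max_DP-P^*$, summation yields

$$\sum_t\|\Delta_t\|^2\le2\alpha(\Omega+4\mathcal S),\qquad\alpha\sum_ts(x_{t+1})^2\le16\Omega+72\mathcal S.\tag{14}$$

We need two kinds of elementary paths.

*Straight paths.* Since $R$ is Lipschitz on $D$, it has uniformly bounded subgradients, one at each point of $D$. By (12), any move of length at most $\alpha$ within $D$ can be made with a bounded $e_t$. Hence any $x,y\in D$ are joined by a path with at most $1+\operatorname{diam}D/\alpha$ steps and action at most $C_1(\|x-y\|+\alpha)$. The constant $C_1$ does not depend on $\alpha$.

*Stationary paths.* A move between stationary points $x,y$ can be made with $\|e\|\le2\|x-y\|/\alpha$, by taking $w=-\nabla F(y)$. Divide a curve in $Z_i$ into $\ell$ equal pieces. The resulting path has action at most $\Lambda^2/(\alpha\ell)$, which is at most $\alpha$ if $\ell\ge\Lambda^2/\alpha^2$.

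Set $S=C_1(\operatorname{diam}D+1)+\Omega+1$. Take $\eta$ small enough that the $U_i$ are disjoint, and put $U=\bigcup_iU_i$. For $i\ne j$, a *passage from $j$ to $i$* is a path that starts in $U_j$, ends in $U_i$ and has no other point in $U$. Define

$$W_{ji}=\min\big\{S,\ \inf\{\text{actions of passages from }j\text{ to }i\}\big\}.$$

The proximal iteration is not reversible, but the next lemma shows that passages can be reversed approximately.

**Lemma 4.** *For every $\delta\in(0,1)$ there are $\eta,\bar\alpha>0$ such that, for each $\alpha\le\bar\alpha$, some integer $\ell^*$ has the following properties.*

*a. Every path with $\ell^*$ steps and $x_1,\dots,x_{\ell^*}\notin U$ has action greater than $S$.*

*b. For $i\ne j$, every $x\in U_i$ is joined to $Z_j$ by a path with at most $\ell^*$ steps and action at most $W_{ji}+P_j-P_i+\delta$.*

*Proof.* The function $s$ has a positive lower bound on the compact set $D\setminus U$. By (14), a path of action at most $S$ has at most $t_\eta/\alpha$ steps ending outside $U$, where $t_\eta$ does not depend on $\alpha$. This proves a for any $\ell^*>t_\eta/\alpha$.

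If $W_{ji}=S$, a straight path proves b. Otherwise, choose a passage $x_0,\dots,x_\ell$ from $j$ to $i$ with action $\mathcal S\le\min\{S,W_{ji}+\eta\}$. Then $\alpha\ell\le t_\eta+1$. Define a path $y_\ell,y_{\ell-1},\dots,y_0$ by

$$\tilde e_t=e_t+2\Delta_t/\alpha,\qquad y_\ell=x_\ell,\qquad y_t=T(y_{t+1},\tilde e_t).$$

By (12) and (13),

$$\frac\alpha4\big(\|\tilde e_t\|^2-\|e_t\|^2\big)=-\big(\nabla F(x_t)+w_{t+1}\big)^T\Delta_t\le P(x_t)-P(x_{t+1})+\frac L2\|\Delta_t\|^2.$$

By (14), the new path has action at most $W_{ji}+P_j-P_i+C(\eta+\alpha)$. Throughout this proof, $C$ is independent of $\eta$ and $\alpha$.

We next show that $y_0$ is close to $x_0$. For some $\tilde w_t\in\partial R(y_t)$,

$$y_t-y_{t+1}=-\alpha\big(\nabla F(y_{t+1})+\tilde w_t+\tilde e_t\big),\qquad x_t-x_{t+1}=-\alpha\big(\nabla F(x_t)+w_{t+1}+\tilde e_t\big).$$

Put $d_t=y_t-x_t$. Subtract these identities and take the scalar product with $y_t-x_{t+1}=d_t-\Delta_t$. Monotonicity of $\partial R$ gives

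$$(d_t-d_{t+1})^T(d_t-\Delta_t)\le\alpha L\|d_{t+1}+\Delta_t\|\,\|d_t-\Delta_t\|.$$

The left side is at least $\frac12(\|d_t\|^2-\|d_{t+1}\|^2-\|\Delta_t\|^2)$. The right side is at most $\alpha L(\|d_t\|^2+\|d_{t+1}\|^2+2\|\Delta_t\|^2)$. Since $\alpha L\le1/8$,

$$\|d_t\|^2\le(1+6\alpha L)\|d_{t+1}\|^2+2\|\Delta_t\|^2.$$

As $d_\ell=0$, (14) gives $\|d_0\|^2\le C\alpha e^{6L(t_\eta+1)}$.

Starting from $x\in U_i$, go straight to a nearest point of $Z_i$. Move within $Z_i$ to a point nearest to $x_\ell$, and go straight to $x_\ell$. Then follow the reversed path to $y_0$, and go straight to a nearest point of $Z_j$. The total action is at most

$$W_{ji}+P_j-P_i+C(\eta+\alpha+\|d_0\|).$$

Choose first $\eta$ and then $\bar\alpha$ so that the last term is at most $\delta$. For fixed $\alpha$, the number of steps is bounded independently of $x$. □

**Lemma 5.** *Given $\alpha,\eta,\ell^*$ and $\delta>0$, there are $\gamma,\Theta_0>0$ with the following property. Let the noise be $(\sigma,\gamma)$-isotropic. Run the iteration from any $x\in D$ with a fixed batch size $n$ and no variance test, and suppose that $\Theta=2n/(\alpha\sigma^2)\ge\Theta_0$.*

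*a. For $0\le W\le S$, the first $\ell^*$ steps have action at least $W$ with probability at most $e^{-\Theta(W-\delta)}$.*

*b. Take any path from $x$ with $\ell\le\ell^*$ steps and action $\mathcal S\le2S$. The $\ell$-th iterate is at distance less than $\eta$ from its endpoint with probability at least $e^{-\Theta(\mathcal S+\delta)}$.*

*Proof.* We use the following case of the Gärtner–Ellis theorem [5, Theorem 2.3.6]. If $a_l\to\infty$ and $a_l^{-1}\log\mathbb E\exp(a_lu^TX_l)\to\|u\|^2/2$ for every $u$, then $X_l$ satisfies the large deviation principle with speed $a_l$ and rate $\|e\|^2/2$.

Fix $\rho,\delta'>0$. If $\gamma$ is small and $\Theta$ is large, then for $0\le w\le S$ and $\frac\alpha4\|e\|^2\le2S$,

$$\mathbb P\big(\tfrac\alpha4\|\bar G\|^2\ge w\big)\le e^{-\Theta(w-\delta')},\qquad\mathbb P(\|\bar G-e\|<\rho)\ge e^{-\Theta(\frac\alpha4\|e\|^2+\delta')}.\tag{15}$$

Otherwise there would be a sequence of counterexamples with $\gamma\to0$, $\Theta\to\infty$, and $w$ or $e$ convergent. By Definition 1, their batch means satisfy the hypothesis of the quoted theorem with speed $n/\sigma^2=\alpha\Theta/2$. Its conclusion gives a contradiction.

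Put $X=\min\{S,\frac\alpha4\|\bar G\|^2\}$. Integrating the first bound in (15) gives $\mathbb Ee^{\Theta X}\le1+\Theta Se^{\Theta\delta'}\le e^{2\Theta\delta'}$ for large $\Theta$. Successive conditioning and Markov's inequality prove a if $2\ell^*\delta'\le\delta$.

For b, note that $\|T(x,e)-T(x',e')\|\le2\|x-x'\|+\|e-e'\|$. Take $\rho=2^{-\ell^*}\eta$ and apply the second bound in (15) at each step. □

**Proof of Theorem 4.** Put $\delta=\min\{\omega,1/2\}/(6m)$. Take $\eta,\bar\alpha,\ell^*$ from Lemma 4 and $\gamma$ from Lemma 5. Decrease $\gamma$ so that $\gamma\le\alpha/(32S)$. Write $\Theta=\Theta_K$ and $\nu_i=\nu_i(K)$. The hypothesis on $q$ gives

$$\log K\ge16S\,\Theta\qquad\text{for large }K.\tag{16}$$

By Theorem 1 ii, the fraction of iterations outside any fixed neighbourhood of the stationary set tends to zero. In particular, $\sum_i\nu_i\to1$ a.s.

*Step 1: frequencies.* For $i\ne j$, define the following fractions of the indices $k\in[K,2K)$:

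- $a_{ij}$ counts those for which $x^{(k)}\in U_i$ and $U_j$ is visited in the next $\ell^*$ steps;
- $b_{ji}$ counts those for which $x^{(k)}\in U_j$ and the next $\ell^*$ steps have action at least $W_{ji}$.

By Theorem 2, a.s. $2N_{k-1}/(\alpha\sigma^2)\sim\Theta$ uniformly on this window. Lemma 2 then gives $\ell^*r_{N_{k-1}}\le K^{-1/2}$ for large $K$. Thus, given $\mathcal F_k$, the next $\ell^*$ iterations coincide with the fixed batch iteration of Lemma 5, except with probability at most $K^{-1/2}$.

The event counted at index $k$ belongs to $\mathcal F_{k+\ell^*}$. Apply Azuma's inequality on each residue class modulo $\ell^*$, followed by Borel–Cantelli. For large $K$, each fraction is a.s. within $K^{-1/3}$ of the average of the corresponding conditional probabilities. Lemmas 4b and 5 therefore give

$$a_{ij}\ge\nu_ie^{-\Theta(W_{ji}+P_j-P_i+3\delta)}-2K^{-1/3},\qquad b_{ji}\le\nu_je^{-\Theta(W_{ji}-2\delta)}+2K^{-1/3}.\tag{17}$$

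One $\delta$ in each exponent absorbs the variation of the batch size.

*Step 2: balance through a cut.* Let $A$ be a nonempty proper subset of $\{1,\dots,m\}$. Along the run, passages out of $A$ and passages into $A$ alternate.

If $k$ is counted by $a_{ij}$, with $i\in A$ and $j\notin A$, then a passage out of $A$ starts in $[k,k+\ell^*)$. Every passage from $j$ to $i$ that starts in $[K,2K)$ is counted by $b_{ji}$. For a passage with at most $\ell^*$ steps this follows from the definition of $W_{ji}$, and for a longer one from Lemma 4a. Hence

$$\max_{i\in A,\,j\notin A}a_{ij}\le\ell^*\sum_{i\in A,\,j\notin A}b_{ji}+\frac{\ell^*(\ell^*+1)}K.$$

Choose $i\in A$ and $j\notin A$ maximizing $b_{ji}$. Then $a_{ij}\le Cb_{ji}+C/K$, where $C$ depends only on $\ell^*$ and $m$. Put $u_i=\nu_ie^{\Theta(P_i-P^*)}$. Insert (17) and multiply by $e^{\Theta(W_{ji}+P_j-P^*+3\delta)}$, which is at most $e^{4S\Theta}$. This gives

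$$u_i\le Ce^{5\delta\Theta}u_j+C'K^{-1/3}e^{4S\Theta}.$$

By (16) and $S\ge1$, for large $K$ every such set $A$ admits $i\in A$ and $j\notin A$ with

$$u_i\le e^{6\delta\Theta}\max\{u_j,e^{-\Theta}\}.\tag{18}$$

*Step 3: the Boltzmann law.* Some index $j$ has $P_j=P^*$, and so $u_j\le1$. Start with the complement of $A$ equal to $\{j\}$, and repeatedly remove from $A$ the index $i$ supplied by (18). This yields $u_i\le e^{6m\delta\Theta}$ for every $i$.

Since $\sum_i\nu_i\to1$, some index has $u_i\ge e^{-6\delta\Theta}$ for large $K$. Start with $A=\{i\}$, and repeatedly add the index $j$ supplied by (18). Because $6m\delta<1$, this yields $u_j\ge e^{-6m\delta\Theta}$ for every $j$. The two bounds prove (4).

If $\omega$ is smaller than every positive $P_i-P^*$, then $\nu_i(K)\to0$ whenever $P_i>P^*$. Summing over dyadic windows, the iterations in these sets $U_i$ have density zero. The iterations outside any neighbourhood of the stationary set also have density zero. Since $P$ is continuous on the compact set $D$, (5) follows. □

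**Proof of Theorem 5.** Choose $\rho>0$ so that $z$ is the only stationary point, and the unique minimizer, in $D_\rho=\{x\in D:\|x-z\|\le\rho\}$. For $h>0$, put

$$\mathcal W=\{x\in D_\rho:P(x)\le P(z)+h\}.$$

These compact sets shrink to $z$ as $h\to0$, and $T(z,0)=z$. Fix $h$ so that $\|T(x,0)-z\|\le\rho/2$ on $\mathcal W$. By (13), $P(T(x,0))<P(z)+h$ for every $x\in\mathcal W$. Continuity and compactness give $\tau_0>0$ such that $T(x,e)\in\mathcal W$ whenever $x\in\mathcal W$ and $\|e\|\le2\tau_0$.

Let $\tau\le\tau_0$. By (11), there is $n>N_{-1}$ such that a run with initial size at least $n$ has all its errors bounded by $2\tau_0$ with probability at least $1/2$. By Lemma 1a, with positive probability the first trial is rejected and raises the size to at least $n$. Hence, with positive probability, all iterates stay in $\mathcal W$, where $P\ge P(z)$. □

**Proof of Corollary 1.** The objective $P$ and the constant $L$ do not depend on $\sigma$. If $q<1$, Theorem 5 shows that (5) fails from some starting points, for every $\sigma>0$.

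Let $q\ge1$, and let $\lambda_0$ be the tail constant of $\|\zeta\|$. We have $G=\sigma\zeta+G_0$, with $G_0$ centred and bounded. Thus $\lambda=\lambda_0/\sigma$, and $\sigma^2\lambda\tau\to\infty$ as $\sigma\to\infty$. Since $\zeta$ has an exponential moment, Taylor's formula gives

$$\mathbb E\exp(u^TG/\sigma^2)=1+\frac{\|u\|^2}{2\sigma^2}+O(\sigma^{-3}),$$

uniformly for $x\in D$ and $\|u\|\le1/\gamma$. The noise is therefore $(\sigma,\gamma)$-isotropic for large $\sigma$, and Theorem 4 gives (5). □
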